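# SignSGD and Its SDE beyond Fixed Horizons: Total Variation Bounds without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

SDE models of optimizers are used to study long runs, yet their guarantees usually cover only $O(1/\eta)$ steps of size $\eta$, unless the loss is strongly convex. This work removes that restriction for the SignSGD SDE of Monzio Compagnoni et al. (2024). After rounding to the lattice of the iterates, the SDE approximates SignSGD in total variation for $o(\eta^{-2})$ steps, with no convexity or stability assumption. For symmetric noise, including noise without a mean, the range extends to $o(\eta^{-3})$ steps. If the loss is also coercive with nondegenerate critical points, the error is $O(\sqrt\eta)$ from step $1/\eta$ to step $e^{c/\eta}$, even when the run passes through saddles. We also extend the original order-one theorem from $C^6$ to Lipschitz test functions, and to all times for strongly convex losses with additive symmetric noise. Examples show that both rates are attained, and that the horizons $\eta^{-2}$ and $e^{\Theta(1/\eta)}$ cannot be improved.

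## 1 Introduction

SignSGD (Bernstein et al., 2018) is the simplest coordinate-wise adaptive optimizer and a common proxy for Adam. Given a loss $f:\mathbb R^d\to\mathbb R$ and gradient noise $Z$, drawn afresh at each step, it iterates
$$x_{k+1}=x_k+\eta\,\xi(x_k),\qquad \xi(x):=-\operatorname{sign}(\nabla f(x)+Z(x)).$$
Monzio Compagnoni et al. (2024) model it by
$$dX_t=b(X_t)\,dt+\sqrt{\eta A(X_t)}\,dW_t,\qquad X_0=x_0,\qquad b:=\mathbb E\xi,\quad A:=\operatorname{Cov}\xi. \tag{1}$$
Their main theorem states that
$$\max_{n\le T/\eta}|\mathbb Eg(x_n)-\mathbb Eg(X_{n\eta})|\le C_{T,g}\,\eta \tag{2}$$
for fixed $T$ and for $g$ with six derivatives of polynomial growth.

This guarantee leaves two gaps. First, the noiseless ODE $\dot x=b(x)$ also satisfies (2), so the bound does not certify the diffusion term. Second, the standard argument gives a constant that is exponential in $T$. Escaping a saddle, choosing a basin and reaching equilibrium all take a time that diverges as $\eta\to0$, so (2) covers none of them.

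We address both gaps for the same SDE. The main observation is that, in total variation, the errors made in successive time intervals add up in squares, even when the dynamics is unstable.

**Contributions.**

1. We bound the total variation error at step $n$ by $C(n^{-1/2}+\eta\sqrt n)$ on arbitrary landscapes. For symmetric noise we obtain $C(n^{-1/2}+\sqrt\eta+\eta^{3/2}\sqrt n)$. The constants do not depend on the horizon.
2. For symmetric noise and coercive losses with nondegenerate critical points, we prove the bound $C(n^{-1/2}+\sqrt\eta)$ for exponentially many steps, uniformly over bounded sets of initial points.
3. We prove (2) for locally Lipschitz test functions. This contains the original theorem, and the ODE does not satisfy it. For strongly convex losses with additive symmetric noise, it holds with $T=\infty$.
4. We give lower bounds that match both rates, the horizon $\eta^{-2}$, and the exponential order of the longest horizon.

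## 2 Related work

**SDE approximations of optimizers.** Li et al. (2017, 2019) developed the weak approximation framework. Correcting the drift gives order two for smooth test functions on fixed horizons; see also Perko (2025). For SignSGD, the thesis of Monzio Compagnoni (2026, Theorem D.9) retains the order-one, fixed-horizon statement. Xiao et al. (2024) treat high-dimensional linear regression, with an error bound that is exponential in time.

**Long horizons.** Feng et al. (2019), Li and Wang (2022) and Bréhier et al. (2024) obtain time-uniform weak errors for SGD, using smooth test functions and local or global strong convexity. Wang et al. (2026), Haque et al. (2026) and Seo (2026) give Wasserstein bounds for Gaussian approximations around a single stable point. In particular, Seo obtains the rate $O(\eta)$ for the invariant law of strongly convex SGD. Li, Wang and Arora (2022) identify a limit of SGD on the scale of $\eta^{-2}$ steps near a manifold of minimizers. For population processes, Prodhomme (2020) proves Gaussian approximations over very long times when the fluid limit converges to a stable equilibrium. All of these rely on an attracting set, which our Theorem 3.2 does not need.

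**Total variation.** The closest results in this metric are those of Barbour et al. (2018), for lattice chains near a stable equilibrium, and Konakov et al. (2023), for Robbins–Monro procedures. We use the same rounding as the former. Square-root growth in time without convexity is known for the Euler scheme of the Langevin diffusion, through relative entropy (Mou et al., 2022). That argument uses Gaussian increments, whereas the laws of SignSGD and its SDE are mutually singular.

**Borrowed techniques.** Telescoping along the backward equation is the method of Lindeberg and of Talay and Tubaro (1990). Chen et al. (2023) apply it to Lipschitz test functions. Our short-time induction is in the spirit of Bolthausen (1984), and our exponential Lyapunov functions are standard in Freidlin–Wentzell theory. Fast escape from saddles goes back to Kifer (1981). Diffusion approximations are known to misjudge exponentially long exit times (Doering et al., 2005), and Proposition 4.1(c) is an instance of this.

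## 3 Formal statements & insights: the long-time bounds

We state the results here with the idea of each proof. Complete proofs are in Appendix B.

**Assumptions and notation.** The noise $Z(x)$ has a density, and no moments are required. For $\sigma\in\{\pm1\}^d$, put $p_\sigma(x):=\mathbb P(\xi(x)=\sigma)$. Each result specifies which of the following conditions it uses.

- **(A1) Regularity.** Every $p_\sigma$ is positive and of class $C^7$.
- **(A2) Uniform regularity.** In addition to (A1), $p_\sigma\ge1/K$, and the derivatives of $p_\sigma$ up to order 7 are bounded by $K$.
- **(A3) Symmetric noise.** The loss is $C^2$, $L$-smooth and bounded below. The vectors $Z(x)$ and $-Z(x)$ have the same law. The density $h_i(x,y)$ of each $Z_i(x)$ is positive, jointly continuous and at most $\bar h$.

Monzio Compagnoni et al. (2024, Appendix C) show that their hypotheses give the regularity in (A1), and their noise density is positive. For Gaussian or Student's $t$ noise with a fixed nondegenerate scale matrix, (A1) holds whenever $f\in C^8$. For such noise, (A2) holds if the derivatives of $f$ of orders 1 to 8 are bounded, and the noise conditions of (A3) always hold.

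All statements concern $0<\eta\le\eta_0$. The positive constants $c,C,\eta_0$ never depend on $\eta$ or $n$.

The iterate $x_n$ lies in the lattice $\Lambda_n:=x_0+\eta(n\mathbf 1+2\mathbb Z^d)$, while $X_{n\eta}$ has a density. A comparison in total variation therefore requires rounding. Let $\pi_n$ map each cell $y+[-\eta,\eta)^d$, $y\in\Lambda_n$, to its center $y$.

**Definition 3.1 (Total variation error).**
$$D_n:=\sup_{|g|\le1}|\mathbb Eg(x_n)-\mathbb Eg(\pi_nX_{n\eta})|\in[0,2].$$

### 3.1 Arbitrary landscapes

The error is governed by the size of the third moment of the sign vector, $\tau(x):=|\mathbb E\,\xi(x)^{\otimes3}|\le d^{3/2}$.

**Theorem 3.2.** *Under (A2), there is $C=C(d,K)$ such that, for all $x_0$ and all $n\ge1$,*
$$D_n^2\le C\Big(\frac1n+\eta+n\eta^3+\eta^2\sum_{k<n}\mathbb E\,\tau(x_k)^2\Big). \tag{3}$$
*In particular, $D_n\le C(n^{-1/2}+\eta\sqrt n)$. If (A3) also holds, then with $C=C(d,K,L,\bar h)$,*
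$$D_n\le C\Big(n^{-1/2}+\sqrt{\eta\,(1+f(x_0)-\inf f)}+\eta^{3/2}\sqrt n\Big). \tag{4}$$

*Proof idea.* Let $u$ solve the backward equation of (1) with bounded terminal data. Each one-step error is a small coefficient times a derivative of $u$. Along the iterates, $u$ and its rescaled derivatives are bounded and are almost martingales. This controls their quadratic variation, and hence the sum of the squared derivatives over the whole run. Cauchy–Schwarz then gives (3). Under (A3), $\tau^2$ is bounded by the rate of descent of the loss, so the last sum in (3) telescopes.

> **Conclusion:** Instability does not make the error in law grow exponentially. The SDE predicts the probability of every event concerning $x_n$ for $1\ll n\ll\eta^{-2}$, and for $1\ll n\ll\eta^{-3}$ when the noise is symmetric. Heavy tails do not shorten these ranges.

### 3.2 Nondegenerate critical points

The next result allows unbounded gradients and any number of saddles and local minima.

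**Theorem 3.3.** *Assume (A1) and (A3). Suppose that $f(x)\to\infty$ as $|x|\to\infty$, and that $\nabla^2f$ is invertible at every critical point. For each compact set $\mathcal K$ there are $c,C$ such that*
$$D_n\le C(n^{-1/2}+\sqrt\eta)\qquad\text{for all }x_0\in\mathcal K,\quad 1\le n\le e^{c/\eta}. \tag{5}$$

*Proof idea.* The bound (4) stays of order $\sqrt\eta$ for $\eta^{-2}$ steps. This is long enough for the SDE to leave all saddles, so both processes give nearly the same probability to each well. They remain in their wells for an exponentially long time, and inside a well the SDE forgets earlier errors.

### 3.3 Lipschitz test functions

**Theorem 3.4.** *Assume (A1), and fix $T>0$, $q\ge0$ and a compact set $\mathcal K$. There is $C$ such that*
$$|\mathbb Eg(x_n)-\mathbb Eg(X_{n\eta})|\le C\eta \tag{6}$$
*for all $x_0\in\mathcal K$, all $n\le T/\eta$, and all locally Lipschitz $g$ with $|\nabla g(x)|\le1+|x|^q$ almost everywhere.*

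*Proof idea.* Direct telescoping loses a factor $\log(1/\eta)$ in the third-moment term. By Theorem 3.2, the law of $x_k$ changes little under a lattice shift. A summation by parts then removes the logarithm.

**Corollary 3.5.** *Assume (A1) and (A3). If $f$ is strongly convex and the law of $Z(x)$ does not depend on $x$, then (5) and (6) hold for every $n\ge1$.*

> **Conclusion:** The SDE gives the probability of each basin, and the law of the iterate within it, up to $O(\sqrt\eta)$. In the strongly convex setting of Corollary 3.5, this accuracy persists as $n\to\infty$.

## 4 Examples: limits of validity

**Proposition 4.1.**

**(a) Rates.** *There is an instance satisfying the hypotheses of Theorems 3.2–3.4 with the following properties at $n=\lfloor1/\eta\rfloor$. We have $D_n\ge c\sqrt\eta$. The worst error over 1-Lipschitz test functions is at least $c\eta$ for the SDE, and at least $c\sqrt\eta$ for the ODE.*

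**(b) Skewed noise.** *There is an instance with centered noise satisfying (A2) such that $\liminf_{\eta\to0}D_{\lfloor a/\eta^2\rfloor}>0$ for every sufficiently small $a>0$.*

**(c) Metastability.** *There are an instance satisfying the hypotheses of Theorem 3.3 and a constant $a>0$ such that $\liminf D_{\lfloor e^{a/\eta}\rfloor}\ge1$ as $1/\eta\to\infty$ through the integers.*

## 5 Conclusion

The SignSGD SDE approximates the full law of the iterate far beyond a fixed horizon, without convexity. In general it is valid for $o(\eta^{-2})$ steps, and this is sharp. Symmetric noise extends the range to $o(\eta^{-3})$ steps. Coercivity and nondegenerate critical points extend it to $e^{c/\eta}$ steps, which is sharp up to the value of $c$.

**Limitations and future work.** Our constants depend on the dimension and deteriorate as the noise vanishes. We do not know whether the horizon $\eta^{-3}$ in (4) is optimal. For smooth test functions on a fixed horizon, drift-corrected SDEs have a higher order than (1). The SDEs of RMSprop(W) and Adam(W) have degenerate diffusion matrices and are not covered.

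## References

- Barbour, Luczak, Xia (2018). Multivariate approximation in total variation, I and II. arXiv:1512.07400, arXiv:1612.07519.
- Bernstein, Wang, Azizzadenesheli, Anandkumar (2018). signSGD: Compressed optimisation for non-convex problems. ICML.
- Bhattacharya, Ranga Rao (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.
- Bolthausen (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66.
- Bréhier, Dambrine, En-Nebbazi (2024). Error analysis for stochastic gradient optimization schemes using modified equations. arXiv:2411.05538.
- Chen, Shao, Xu (2023). A probability approximation framework: Markov process approach. *Ann. Appl. Probab.* 33.
- Doering, Sargsyan, Sander (2005). Extinction times for birth-death processes: exact results, continuum asymptotics, and the failure of the Fokker–Planck approximation. *Multiscale Model. Simul.* 3.
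- Feng, Gao, Li, Liu, Lu (2019). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
- Friedman (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.
- Haque, Wang, Zhang, Maguluri (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
- Kifer (1981). The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.* 40.
- Konakov, Mammen, Huang (2023). Local limit theorems and strong approximations for Robbins–Monro procedures. arXiv:2304.10673.
- Li, Tai, E (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. ICML.
- Li, Tai, E (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.
- Li, Wang (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
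- Li, Wang, Arora (2022). What happens after SGD reaches zero loss? A mathematical framework. ICLR.
- Lieberman (1996). *Second Order Parabolic Differential Equations*. World Scientific.
- Monzio Compagnoni (2026). Modern optimizers as noise-shaping mechanisms. PhD thesis, arXiv:2612.35045.
- Monzio Compagnoni, Liu, Islamov, Proske, Orvieto, Lucchi (2024). Adaptive methods through the lens of SDEs. arXiv:2411.15958.
- Mou, Flammarion, Wainwright, Bartlett (2022). Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity. *Bernoulli* 28.
- Perko (2025). Modified equations for stochastic optimization. arXiv:2511.20322.
- Prodhomme (2020). Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861.
- Seo (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- Talay, Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
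- Wang, Wang, Narang, Wang, Wang, Maguluri (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
- Xiao, Marshall, Agarwala, Paquette (2024). Exact risk curves of signSGD in high dimensions. arXiv:2411.12135.

## Appendix A: Classical tools

Let $P$ be the transition operator of SignSGD. Let $Q_t$ be the semigroup of (1), with generator $\mathcal L=b\cdot\nabla+\frac\eta2A:\nabla^2$.

The law of $\xi(x)$ is a mixture in which the uniform law on $\{\pm1\}^d$ has weight $2^d\min_\sigma p_\sigma(x)$. Hence $A\succeq2^d\min_\sigma p_\sigma\,I$. Under (A1), the coefficients of (1) are therefore bounded and locally Lipschitz, and (1) has a unique global solution.

Under (A2), $A$ is uniformly elliptic. For $t>0$, $X_t$ then has a density $\rho_t$ that solves $\partial_t\rho=\mathcal L^*\rho$ classically. Likewise, $Q_tg$ solves $\partial_tu=\mathcal Lu$ classically for bounded Borel $g$ (Friedman, 1964, Chapter 1).

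**Theorem A.1 (Interior estimate).** *Let $w$ be a classical solution of $\partial_sw=a:\nabla^2w+\beta\cdot\nabla w+\gamma w$ on $[-1,0]\times B_1$, with $a\succeq I/K'$. Suppose that the coefficients and their space derivatives up to order $J$ are bounded by $K'$ and are $K'$-Lipschitz in space and time. Then the equation can be differentiated $J$ times in space, and*
$$|\nabla^jw(0,0)|\le C(d,J,K')\,\|w\|_{L^1([-1,0]\times B_1)},\qquad j\le J+2.$$

This is the interior Schauder estimate combined with the local maximum principle (Friedman, 1964, Chapter 3; Lieberman, 1996, Chapters IV and VII).

**Theorem A.2 (Lattice local limit theorem).** *Consider a sum of $j$ i.i.d. vectors in $\{\pm1\}^d$, each of whose $2^d$ atoms has mass at least $1/K$. Round the Gaussian with the same mean and covariance to $j\mathbf1+2\mathbb Z^d$. The total variation distance between the two laws tends to zero as $j\to\infty$, uniformly over such step laws.*

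See Bhattacharya and Ranga Rao (1976, §22). The Fourier proof is uniform here because the steps are bounded and the characteristic function of $(\xi+\mathbf1)/2$ has modulus at most $1-c|\theta|^2$ on $[-\pi,\pi]^d$.

## Appendix B: Theoretical framework and proofs

Write $\mu_k,\nu_k,\bar\nu_k$ for the laws of $x_k$, $X_{k\eta}$ and $\pi_kX_{k\eta}$. For a signed measure, put $\|\mu\|:=\sup_{|g|\le1}|\mu(g)|$. Let $\kappa:=\mathbb E(\xi-b)^{\otimes3}$. Since $\xi_i^3=\xi_i$, we have $|b|\le\tau$, and therefore
$$|b|+|\kappa|\le C\tau. \tag{7}$$
For $t>0$ and integers $k\ge1$, define
$$r(t):=\sqrt{\eta\min(t,1)},\qquad \epsilon_k:=\eta/r(k\eta)=\max(k^{-1/2},\sqrt\eta).$$

### B.1 Technical results

We assume (A2) throughout B.1 and B.2.

**Lemma B.1 (Smoothing).** *Let $g$ be bounded and let $r=r(t)$. Then:*

1. *$\|\nabla^jQ_tg\|_\infty\le Cr^{-j}\|g\|_\infty$ for $j\le8$;*
2. *$\|\nabla^jQ_tg\|_\infty\le C_Tr^{1-j}\operatorname{Lip}(g)$ for $1\le j\le8$ and $t\le T$;*
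3. *$\|\nabla^j\rho_t\|_{L^1}\le Cr^{-j}$ for $j\le6$.*

*Proof.* Suppose first that $t\le1$, and let $\phi$ be the flow of $b$. Fix $x$, and put
$$c_s:=\phi_{-st/2}(x),\qquad w(s,y):=Q_{t+st/2}\,g(c_s+ry).$$
On $[-1,0]\times B_1$,
$$\partial_sw=\tfrac14A(c_s+ry):\nabla^2w+\tfrac t{2r}\big(b(c_s+ry)-b(c_s)\big)\cdot\nabla w.$$
The drift equals $\frac t2\int_0^1\nabla b(c_s+\lambda ry)\,y\,d\lambda$. Its $j$-th space derivative, for $j\ge1$, is $\frac t2r^{j-1}\nabla^jb(c_s+ry)$. Hence Theorem A.1 applies with $J=6$, uniformly in $x,t,\eta$. This proves 1.

Gronwall's inequality gives $\mathbb E|X_{t'}-\phi_{t'}(X_0)|\le Cr$ for $t'\le t$. The flow is Lipschitz, so $|w-g(\phi_t(x))|\le Cr\operatorname{Lip}(g)$. Applying Theorem A.1 to this difference proves 2.

For 3, take $c_s:=\phi_{st/2}(x)$ and $w(s,y):=\rho_{t+st/2}(c_s+ry)$. This function solves the equation above with the sign of the drift reversed and with the additional terms
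$$\tfrac r2\operatorname{div}A\cdot\nabla w+\tfrac t2\big(\tfrac\eta2\nabla^2\!:\!A-\operatorname{div}b\big)w.$$
Theorem A.1 with $J=4$ yields
$$r^j|\nabla^j\rho_t(x)|\le C\int_{-1}^0\int_{B_1}\rho_{t+st/2}\big(\phi_{st/2}(x)+ry\big)\,dy\,ds.$$
Integrate over $x$. The Jacobian of the flow is bounded below and each density has mass one, which proves 3.

For $t>1$, use the semigroup property. In 2, first iterate the case $j=1$ to bound $\operatorname{Lip}(Q_{t-1}g)$. ∎

**Lemma B.2 (One backward step).** *Let $r\in[\eta,\sqrt\eta]$ and $\epsilon:=\eta/r$. Let $\partial_tu+\mathcal Lu=0$ near the box $\mathcal B:=[t,t+\eta]\times(x+[-\eta,\eta]^d)$. Put*
$$u_j:=r^j\nabla^ju,\qquad N_j:=\max_{1\le i\le j}\sup_{\mathcal B}|u_i|,\qquad N_0:=0,\qquad\zeta_s:=(t+s,\,x+sb(x)).$$
*For $0\le j\le6$,*
$$\operatorname{osc}_{\mathcal B}u_j\le C(\epsilon N_{j+1}+\epsilon^2N_{j+2}). \tag{8}$$
*For $0\le j\le4$,*
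$$\mathbb Eu_j(t+\eta,x+\eta\xi(x))-u_j(t,x)=\frac{\epsilon^3}6\kappa(x):u_{j+3}(\zeta_\eta)+O\big(\eta\epsilon|b(x)|N_{j+1}+\epsilon^4N_{j+4}+\mathbf 1_{j\ge1}\,\eta N_{j+1}\big). \tag{9}$$

*Proof.* Note that $\eta\le\epsilon^2\le1$ and $r\le1$. Let $F_j:=(\partial_t+\mathcal L)u_j$. Then $F_0=0$, and differentiating the equation gives $|F_j|\le CN_{j+1}$ for $j\le6$. With $x_s:=x+sb(x)$,
$$\frac d{ds}u_j(\zeta_s)=F_j(\zeta_s)+\frac{b(x)-b(x_s)}r\cdot u_{j+1}(\zeta_s)-\frac{\epsilon^2}{2\eta}A(x_s):u_{j+2}(\zeta_s). \tag{10}$$
The middle term is $O(\epsilon|b(x)|N_{j+1})$. Thus $u_j$ varies by at most $C\epsilon^2N_{j+2}$ along the segment $(\zeta_s)_{0\le s\le\eta}$. At a fixed time, it varies by at most $C\epsilon N_{j+1}$ over the box. This proves (8).

Now let $j\le4$ and integrate (10) over $[0,\eta]$. In the last term, replace $A(x_s)$ by $A(x)$ and $u_{j+2}(\zeta_s)$ by $u_{j+2}(\zeta_\eta)$. By the bound along the segment, applied to $u_{j+2}$, this costs $O(\epsilon^4N_{j+4})$. Hence, up to the error in (9),
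$$u_j(\zeta_\eta)-u_j(\zeta_0)=-\tfrac{\epsilon^2}2A(x):u_{j+2}(\zeta_\eta).$$
A Taylor expansion at $\zeta_\eta$ in the centered increment $\eta(\xi-b)$ gives
$$\mathbb Eu_j(t+\eta,x+\eta\xi)-u_j(\zeta_\eta)=\tfrac{\epsilon^2}2A(x):u_{j+2}(\zeta_\eta)+\tfrac{\epsilon^3}6\kappa(x):u_{j+3}(\zeta_\eta)+O(\epsilon^4N_{j+4}).$$
Adding the two identities proves (9). ∎

**Lemma B.3 (One forward step).** *For $k\ge1$, $\|\bar\nu_kP-\bar\nu_{k+1}\|\le C\epsilon_k^3$.*

*Proof.* Write $\rho=\rho_{k\eta}$ and $r=r(k\eta)$. Remainders are measured in $L^1$ and bounded by Lemma B.1(3). The density of $\nu_kP$ is
$$\sum_\sigma(p_\sigma\rho)(\cdot-\eta\sigma)=\rho-\eta\operatorname{div}(b\rho)+\tfrac{\eta^2}2\nabla^2:\big((A+bb^\top)\rho\big)+O(\eta^3r^{-3}).$$
Since $r\ge\eta$, we have $\|(\mathcal L^*)^3\rho_t\|_{L^1}\le Cr^{-3}$ for $t\ge k\eta$. Therefore
$$\rho_{(k+1)\eta}=\rho+\eta\mathcal L^*\rho+\tfrac{\eta^2}2(\mathcal L^*)^2\rho+O(\eta^3r^{-3}).$$
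Moreover, $(\mathcal L^*)^2\rho=\nabla^2:(bb^\top\rho)+O(r^{-1}+\eta r^{-3})$. As $r^2\le\eta$, we obtain $\|\nu_kP-\nu_{k+1}\|\le C\epsilon_k^3$.

It remains to exchange stepping and rounding. Since $\pi_{k+1}(y+\eta\sigma)=\pi_ky+\eta\sigma$, the exchange costs at most
$$\sum_\sigma\sum_{y\in\Lambda_k}\Big|\int_{y+[-\eta,\eta)^d}\big(p_\sigma(y')-p_\sigma(y)\big)\rho(y')\,dy'\Big|.$$
Expand $p_\sigma$ to first order at $y$. The linear term has mean zero on the cell, so in that term we may subtract the cell average of $\rho$. The $L^1$ Poincaré inequality then bounds the sum by $C\eta^2(\|\rho\|_{L^1}+\|\nabla\rho\|_{L^1})\le C\epsilon_k^3$. ∎

**Lemma B.4 (Short times).** *For $1\le n\le2/\eta$, we have $\delta_n:=\sup_{x_0}D_n\le Cn^{-1/2}$.*

*Proof.* Let $n\ge2$, $k=\lfloor n/2\rfloor$ and $l=n-k$. For $|g|\le1$, put $v:=Q_{l\eta}(g\circ\pi_n)$. Then
$$(\mu_n-\bar\nu_n)(g)=(\mu_k-\bar\nu_k)(P^lg-v)+(\mu_k-\nu_k)(v)+(\nu_k-\bar\nu_k)(v)+(\bar\nu_kP^l-\bar\nu_n)(g).$$
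We bound the four terms in order.

- On $\Lambda_k$ we have $|P^lg-v|\le\delta_l$, so the first is at most $\delta_k\delta_l$.
- For the second, sum (9) over the first $k$ steps, with $j=0$, $r=r(l\eta)$ and $u(t,\cdot)=Q_{n\eta-t}(g\circ\pi_n)$. Lemma B.1 gives $N_4\le C$, so this term is at most $Ck\epsilon_l^3$.
- The third is at most $C\eta\|\nabla v\|_\infty\le C\epsilon_l$.
- The fourth is at most $Cl\epsilon_k^3$, by Lemma B.3 and because $P$ does not increase $\|\cdot\|$.

Consequently,
$$\delta_n\le\delta_k\delta_l+C_1n^{-1/2}. \tag{11}$$

To start an induction, fix $j$ and let $\eta\to0$. The first $j$ steps can be coupled with i.i.d. copies of $\xi(x_0)$, with failure probability $O(j^2\eta)$. Also, $(X_{j\eta}-x_0)/\eta$ is at $L^2$ distance $o(1)$ from a Gaussian with mean $jb(x_0)$ and covariance $jA(x_0)$. This Gaussian is uniformly nondegenerate, so the two have the same rounding with probability $1-o(1)$. These estimates are uniform in $x_0$. Theorem A.2 now gives $\lim_{j\to\infty}\limsup_{\eta\to0}\delta_j=0$.

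Choose $n_0\ge(12C_1)^2$, and then $\eta_0$, such that $\delta_j\le1/9$ for $n_0\le j<2n_0$. With $B:=\sqrt{n_0}/6\ge2C_1$, we have $\delta_j\le Bj^{-1/2}$ in this range. For $n\ge2n_0$, induction and (11) give
$$\delta_n\le\frac{3B^2}n+\frac{C_1}{\sqrt n}\le\frac B{\sqrt n}.$$
For $n<n_0$, use $\delta_n\le2$. ∎

### B.2 Formal derivation: arbitrary landscapes

*Proof of Theorem 3.2.* Let $m:=\lceil1/\eta\rceil$. By Lemma B.4, we may assume that $n':=n-m\ge1$. Fix $|g|\le1$ and put $u(t,\cdot):=Q_{n\eta-t}(g\circ\pi_n)$.

We use Lemma B.2 with $r=\epsilon=\sqrt\eta$. For $k<n'$, let $N_j(k)$ refer to the box based at $(k\eta,x_k)$. Lemma B.1 gives $N_8(k)\le C$. Define
$$M_k^j:=u_j(k\eta,x_k),\qquad\theta_k:=\tau(x_k)+\sqrt\eta,$$
$$\mathcal E:=\eta^2\sum_{k<n'}\mathbb E\theta_k^2,\qquad S_j:=\eta\sum_{k<n'}\mathbb EN_j(k)^2.$$
Note that $n'\eta^3\le\mathcal E$ and $M_0^0=\mathbb Eg(\pi_nX_{n\eta})$. Lemma B.4, applied to the last $m$ steps, gives
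$$|\mathbb Eg(x_n)-\mathbb EM_{n'}^0|\le C\sqrt\eta. \tag{12}$$

**Step 1: Conditional means.** Write $\Delta M_k^j:=M_{k+1}^j-M_k^j$, and let $\mathbb E_k$ denote expectation given $x_0,\dots,x_k$. By (7) and (9), for $0\le j\le4$,
$$|\mathbb E_k\Delta M_k^j|\le C\eta^{3/2}\theta_kN_{j+4}(k)+C\mathbf 1_{j\ge1}\,\eta N_{j+1}(k). \tag{13}$$
For $j=0$, Cauchy–Schwarz gives
$$\sum_{k<n'}\mathbb E|\mathbb E_k\Delta M_k^0|\le C\sqrt{\mathcal ES_4}. \tag{14}$$
The next three steps show that $S_4\le C(1+\mathcal E)$.

**Step 2: Upper bounds on the quadratic variations.** Put $R_j:=\sum_{k<n'}\mathbb E|\Delta M_k^j|^2$. Expanding squares gives
$$R_j=\mathbb E|M_{n'}^j|^2-|M_0^j|^2-2\sum_{k<n'}\mathbb E\langle M_k^j,\mathbb E_k\Delta M_k^j\rangle.$$
We have $|M_k^0|\le1$. For $j\ge1$, we have $|M_k^j|\le N_j(k)$ and $|M_{n'}^j|\le C$. Using (13), (14) and $N_8\le C$,
$$R_0\le1+C\sqrt{\mathcal ES_4},\qquad R_j\le C\big(1+\sqrt{S_j\mathcal E}+\sqrt{S_jS_{j+1}}\big)\quad(1\le j\le4). \tag{15}$$

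**Step 3: Each quadratic variation controls the next derivative.** Let $0\le j\le4$. By (8), the oscillation $o_k$ of $u_{j+1}$ on the $k$-th box satisfies $o_k\le C(\sqrt\eta N_{j+2}(k)+\eta)$. Moreover,
$$M_{k+1}^j=u_j(\zeta_\eta)+\sqrt\eta\,M_k^{j+1}\cdot\big(\xi(x_k)-b(x_k)\big)+O(\sqrt\eta\,o_k).$$
The first term on the right is determined by $x_k$. Taking conditional variances and using $A\succeq cI$, we get
$$\eta|M_k^{j+1}|^2\le C\,\mathbb E_k|\Delta M_k^j|^2+C\eta\,o_k^2.$$
Also, $N_{j+1}(k)\le N_j(k)+|M_k^{j+1}|+o_k$. Squaring, summing over $k$ and using $n'\eta^3\le\mathcal E$ yields
$$S_{j+1}\le C(R_j+S_j+\eta S_{j+2}+\mathcal E). \tag{16}$$

**Step 4: Closing the system.** All $S_j$ with $j\le8$ are finite, and $S_0=0$. Insert (15) in (16), and absorb $\sqrt{S_jS_{j+1}}$ by Young's inequality:
$$S_1\le C\big(1+\mathcal E+\sqrt{\mathcal ES_4}+\eta S_2\big),\qquad S_{j+1}\le C(1+\mathcal E+S_j+\eta S_{j+2})\quad(1\le j\le4).$$
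Since $S_j$ increases with $j$, the inequalities for $S_1,\dots,S_4$ give
$$S_4\le C\big(1+\mathcal E+\sqrt{\mathcal ES_4}+\eta S_5\big).$$
The crude bound $S_6\le Cn'\eta$ gives $\eta^2S_6\le C\mathcal E$. The inequality for $S_5$ therefore implies
$$\eta S_5\le C\eta(1+S_4)+C\mathcal E.$$
For small $\eta$, the last two displays and Young's inequality give $S_4\le C(1+\mathcal E)$.

By (12) and (14), $D_n\le C\sqrt\eta+C\sqrt{\mathcal E(1+\mathcal E)}$. Since $D_n\le2$, it follows that $D_n^2\le C(\eta+\mathcal E)$, which proves (3). The second claim follows from $\tau\le d^{3/2}$ and $2\eta\le n^{-1}+n\eta^2$.

**Step 5: Symmetric noise.** Under (A3), $b_i=-\operatorname{sign}(\partial_if)\,\mathbb P(|Z_i|<|\partial_if|)$. Thus
$$b=-\Gamma\nabla f,\qquad\Gamma_{ii}(x)=\int_{-1}^1h_i\big(x,\lambda\,\partial_if(x)\big)\,d\lambda\in(0,2\bar h], \tag{17}$$
where $\Gamma$ is diagonal and continuous. The vector $-\operatorname{sign}Z$ is symmetric, so its third moments vanish. Its $i$-th coordinate differs from $\xi_i$ with probability $|b_i|/2$. Hence $\tau\le C|b|$, and (17) gives
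$$\tau^2\le-C\langle\nabla f,b\rangle. \tag{18}$$
By $L$-smoothness, $Pf\le f+\eta\langle\nabla f,b\rangle+Ld\eta^2/2$. Summing along the iterates,
$$\eta^2\sum_{k<n}\mathbb E\tau(x_k)^2\le C\eta\big(f(x_0)-\inf f\big)+Cn\eta^3.$$
Together with (3), this proves (4). ∎

**Remark B.5 (Localization).** The proof of (3) uses only the functions $p_\sigma$. The proof of (4) also uses (18) and the conditions on $f$. Under (A1), take a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to 1 on a given ball, and replace $p_\sigma$ by $\chi p_\sigma+(1-\chi)2^{-d}$. The new chain satisfies (A2). The functions $b$ and $\tau$ become $\chi b$ and $\chi\tau$, so (18) is preserved whenever it holds. Both processes are unchanged until they leave the ball.

### B.3 Formal derivation: Lipschitz test functions

*Proof of Theorem 3.4.* The iterates stay in $x_0+[-T,T]^d$. Since $b$ and $A$ are bounded, $X$ has bounded moments on $[0,T]$, and it leaves $x_0+[-T-1,T+1]^d$ by time $T$ with probability at most $Ce^{-c/\eta}$. By Remark B.5 and a cutoff of $g-g(x_0)$, we may therefore assume (A2) and take $g$ bounded and 1-Lipschitz.

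Theorem 3.2 and Lemma B.1(3) show that, for $1\le k\le T/\eta$ and each coordinate vector $e_i$,
$$\|\operatorname{Law}(x_k+2\eta e_i)-\mu_k\|\le2D_k+2\eta\|\nabla\rho_{k\eta}\|_{L^1}\le C(k+1)^{-1/2}. \tag{19}$$
The final bound is trivial for $k=0$.

Write $l=n-k-1$. The total error is
$$\mathbb Eg(x_n)-\mathbb Eg(X_{n\eta})=\sum_{k<n}\mu_k\big((P-Q_\eta)Q_{l\eta}g\big).$$
The term with $l=0$ is $O(\eta)$. For $l\ge1$, put $v=Q_{l\eta}g$ and $r=r(l\eta)$. Apply (9) with $j=0$, noting that $N_4\le Cr$ by Lemma B.1(2). Moving the evaluation point from $x+\eta b(x)$ to $x$ costs $O(\eta^4r^{-3})=O(\eta\epsilon_l^3)$. Thus
$$(P-Q_\eta)v=\tfrac{\eta^3}6\,\kappa:\nabla^3v+O(\eta^2+\eta\epsilon_l^3).$$

Let $G_i:=\sum_{j,j'}\kappa_{ijj'}\partial_j\partial_{j'}v$. Then $|G|\le Cr^{-1}$ and $|\nabla^2G|\le Cr^{-3}$, so
$$\kappa:\nabla^3v=\operatorname{div}G+O(r^{-1})=\sum_i\frac{G_i(\cdot+2\eta e_i)-G_i}{2\eta}+O(r^{-1}+\eta r^{-3}).$$
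Integrate against $\mu_k$, and use (19) and $\epsilon_l\le Cl^{-1/2}$. The $k$-th term is at most
$$C\Big(\eta^2+\eta\,l^{-3/2}+\frac\eta{\sqrt{(k+1)\,l}}\Big).$$
Since $(k+1)+l=n\le T/\eta$, these bounds sum to $O(\eta)$. ∎

### B.4 Formal derivation: exponential and infinite horizons

**Lemma B.6 (Confinement).** *Assume (A1). Let $U$ be open, and let $V\in C^2$ have bounded first and second derivatives on the 1-neighborhood of $U$. Suppose that $\langle\nabla V,b\rangle\le-c_0<0$ on $U\cap\{V\ge a\}$. For a small fixed $\lambda>0$, the function $\Phi:=e^{\lambda(V-a)/\eta}$ satisfies*
$$P\Phi\le(1-c)\Phi+C,\qquad\eta\mathcal L\Phi\le-c\Phi+C\qquad\text{on }U. \tag{20}$$
*Suppose also that $U$ is bounded and that $V=a'>a$ on $\partial U$. Then each process, started in $U\cap\{V\le a\}$, leaves $U$ by step $n\ge1$ (by time $n\eta$ for the SDE) with probability at most $Cne^{-c/\eta}$.*

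*Proof.* Both $P\Phi/\Phi-1$ and $\eta\mathcal L\Phi/\Phi$ equal $\lambda\langle\nabla V,b\rangle+O(\lambda^2+\lambda\eta)$. This is at most $-c$ where $V\ge a$. Elsewhere it is bounded and $\Phi\le1$. This proves (20).

By optional stopping, the mean of $\Phi$ at the earlier of the exit and step $n$ is at most $1+Cn$. At the exit, the process is within $\sqrt d\,\eta$ of $\partial U$, so $\Phi\ge c\,e^{\lambda(a'-a)/\eta}$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.3.* Call an event negligible if its probability is $O(\sqrt\eta)$. We apply Lemma B.6 finitely many times with $V=f$, and its drift condition follows each time from (17). We choose $c$ in (5) so small that all the resulting exit events are negligible.

Every sublevel set of $f$ contains finitely many critical points. Choose $a'>a>\max_{\mathcal K}f$ with no critical value in $[a,a']$, and let $G:=\{f<a'\}$. Leaving $G$ is negligible for both processes. By Remark B.5, we may assume that (A2) and (4) hold, with the coefficients unchanged near $\overline G$.

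Put $m:=\lceil\eta^{-2}\rceil$. The bound (4) proves the theorem for $n\le2m$, so let $n>2m$.

**Step 1: Forgetting inside a well.** At a critical point $z$, (17) gives $\nabla b(z)=-\Gamma(z)\nabla^2f(z)$. If $z\in G$ is a local minimum, use the inner product $\langle v,v'\rangle_z:=v^\top\Gamma(z)^{-1}v'$. Then $\langle v,\nabla b(z)v\rangle_z=-v^\top\nabla^2f(z)v$. Hence, on a small ball around $z$, $f$ is strongly convex and
$$\langle x-y,b(x)-b(y)\rangle_z\le-c|x-y|_z^2.$$
Take these balls disjoint and contained in $G$. For $1\le j\le5$, let $U_z^j$ be the component of $\{f<f(z)+j\delta\}$ that contains $z$. Choose $\delta>0$ so that each $\overline{U_z^5}$ lies in its ball. By Lemma B.6, leaving $U_z^{j+1}$ after starting in $\overline{U_z^j}$ is negligible.

Run two solutions $X,Y$ of (1) from $x,y\in U_z^4$ with the same Brownian motion. Let $T_z$ be the first time that either leaves $U_z^5$. Since $\sqrt A$ is Lipschitz there, Itô's formula shows that, for small $\eta$, the process $e^{2ct}|X_t-Y_t|_z^2$ stopped at $T_z$ is a supermartingale, after decreasing $c$. Hence
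$$\mathbb E\big[|X_t-Y_t|_z\mathbf 1_{t<T_z}\big]\le e^{-ct}|x-y|_z. \tag{21}$$
For $|g|\le1$, Lemma B.1 gives $\operatorname{Lip}(Q_1g)\le C\eta^{-1/2}$. Applying (21) at $t=m\eta-1$ yields
$$|Q_{m\eta}g(x)-Q_{m\eta}g(z)|\le C\sqrt\eta,\qquad x\in U_z^4. \tag{22}$$

**Step 2: Reaching a well.** Let $z\in G$ be a critical point that is not a local minimum. The matrix $\nabla b(z)$ is similar to $-\Gamma^{1/2}\nabla^2f\,\Gamma^{1/2}$ evaluated at $z$. It therefore has an eigenvalue $\lambda_z>0$, with a real unit left eigenvector $e$. Put $\ell(x):=\langle e,x-z\rangle$ and $\psi_z:=\sqrt{\ell^2+\eta}$. Near $z$,
$$\mathcal L\psi_z=\frac\ell{\psi_z}\big(\lambda_z\ell+O(|x-z|^2)\big)+\frac{\eta^2}{2\psi_z^3}\,e^\top Ae\ \ge\ c\sqrt\eta-C|\nabla f|^2.$$
Here the drift supplies $c\sqrt\eta$ when $\ell^2\ge\eta$, and the diffusion supplies it when $\ell^2<\eta$. We also used $|x-z|\le C|\nabla f(x)|$.

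Let $\Psi:=\sum_z\chi_z\psi_z$, summed over these critical points. The $\chi_z$ are fixed smooth cutoffs with disjoint supports, each equal to 1 near $z$. Then $\Psi$ and $\mathcal L\Psi$ are bounded uniformly in $\eta$. On $G$, (17) gives $\mathcal Lf\le-c|\nabla f|^2+C\eta$.

Let $O$ be $G$ with the sets $\overline{U_z^1}$ of all local minima removed. On $O$, away from the neighborhoods just considered, $|\nabla f|$ is bounded below. For a large constant $B$ and small $\eta$, we conclude that
$$\mathcal L(Bf-\Psi)\le-c\sqrt\eta\qquad\text{on }O.$$
By Dynkin's formula, the mean exit time from $O$ is at most $C\eta^{-1/2}$. Staying in $O$ until time $m\eta\ge1/\eta$ is therefore negligible. By confinement, the numbers $\alpha_z:=\mathbb P(X_{m\eta}\in U_z^2)$, indexed by the local minima in $G$, satisfy $\sum_z\alpha_z\ge1-C\sqrt\eta$.

**Step 3: Comparing the laws.** We have $\pi_m(U_z^2)\subset U_z^3$ and $D_m\le C\sqrt\eta$. Hence $\mu_m(U_z^3)\ge\alpha_z-C\sqrt\eta$. By confinement, both $\mu_{n-m}(U_z^4)$ and $\nu_{n-m}(U_z^4)$ are at least $\alpha_z-C\sqrt\eta$. The wells are disjoint and $\sum_z\alpha_z\ge1-C\sqrt\eta$, so both masses equal $\alpha_z+O(\sqrt\eta)$.

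Fix $|g|\le1$. Apply (4) to the last $m$ steps, started from a point of $U_z^4\cap\Lambda_{n-m}$, and then apply (22). This shows that $\mathbb Eg(x_n)$ equals
$$\sum_z\alpha_z\,Q_{m\eta}(g\circ\pi_n)(z)+O(\sqrt\eta).$$
By (22), so does $\mathbb Eg(\pi_nX_{n\eta})$. ∎

*Proof of Corollary 3.5.* Let $z$ be the minimizer, and keep $m$, $\delta$ and $U_z^j$ from the previous proof. The function $V:=\sqrt{1+f-f(z)}$ has bounded first and second derivatives, and $V\ge c|x-z|$. Take $a:=\sqrt{1+\delta/2}$. On $\{V\ge a\}$, strong convexity gives $|\nabla f|\ge cV$. Since the noise law is fixed, on this set we also have
$$-\langle\nabla f,b\rangle=\sum_i|\partial_if|\,\mathbb P(|Z_i|<|\partial_if|)\ge c|\nabla f|.$$
Thus (20) holds on $\mathbb R^d$. Both $\mathbb E\Phi(x_k)$ and $\mathbb E\Phi(X_{k\eta})$ are then at most $e^{-ck}e^{C/\eta}+C$. Consequently, there is $T_0$ such that, for every $q$ and all $k\ge T_0/\eta$,
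$$\int_{\mathbb R^d\setminus U_z^1}(1+|x|^q)\,d(\mu_k+\nu_k)\le C_q\,e^{-c/\eta}. \tag{23}$$

For any $n>2m$, both processes therefore lie in $U_z^1$ at step $n-m$, outside a negligible event. The last paragraph of Step 3 needs localization only during the final $m$ steps, so it applies again. This proves (5) for all $n$.

For (6), let $\omega_k$ be the Wasserstein-1 distance between $\mu_k$ and $\nu_k$ in the norm $|\cdot|_z$, and let $h:=\lceil1/\eta\rceil$. For $k\ge T_0/\eta$,
$$\omega_{k+h}\le W_1(\mu_kP^h,\mu_kQ_{h\eta})+W_1(\mu_kQ_{h\eta},\nu_kQ_{h\eta})\le C\eta+e^{-c}\omega_k.$$
The first distance is bounded by Theorem 3.4 on $\overline{U_z^1}$. The second is bounded by (21), started from an optimal coupling. Starts outside $U_z^1$ and exits from $U_z^5$ contribute $O(e^{-c/\eta})$, by (23), Lemma B.6 and Cauchy–Schwarz.

Theorem 3.4 also gives $\omega_k\le C\eta$ for $k\le T_0/\eta+h$. Hence $\sup_k\omega_k\le C\eta$. Finally, for $k\ge T_0/\eta$, (23) lets us replace a test function in (6) by a Lipschitz extension of its restriction to the convex set $U_z^1$. Smaller $k$ are covered by Theorem 3.4. ∎

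### B.5 Formal derivation: the examples

*Proof of Proposition 4.1(a).* Let $d=1$, $Z\sim\mathcal N(0,1)$ and $x_0=0$. Take $f'$ smooth, equal to $-1$ on $(-\infty,-4]$ and to $1$ on $[-2,\infty)$, with exactly one zero, which is simple.

Up to step $n=\lfloor1/\eta\rfloor$, the iterates form a random walk with constant $b\ne0$, $A=1-b^2$ and $\kappa=-2bA\ne0$. Outside an event of probability $Ce^{-c/\eta}$, the SDE coincides with a Brownian motion with constant drift.

Let $g(x):=\sin\big((x-n\eta b)/(\eta\sqrt{nA})\big)$. Expanding the characteristic function of the walk gives
$$\mathbb Eg(x_n)=-\frac{e^{-1/2}\kappa}{6A^{3/2}\sqrt n}+O(1/n).$$
The corresponding Gaussian expectation is zero. Rounding changes it by $O(1/n)$, by the cell argument of Lemma B.3 with standardized mesh $O(n^{-1/2})$. Hence $D_n\ge c\sqrt\eta$.

The test function $\operatorname{dist}(\cdot,\Lambda_n)$ vanishes at $x_n$ and has mean at least $c\eta$ under the Gaussian. The test function $|x-n\eta b|$ vanishes at the ODE solution, and has mean at least $c\sqrt\eta$ at $x_n$ by the central limit theorem. ∎

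*Proof of Proposition 4.1(b).* Let $d=2$ and $f\equiv0$. Choose a smooth compactly supported field $b$ with $|b_i|\le0.8$, such that $b(x)$ is the rotation of $x$ by a right angle for $|x|\le3/4$.

Let $Y$ be a centered mixture of two Gaussians with $\mathbb P(Y<0)=0.95$. Let the $Z_i(x)$ be independent, each distributed as $\pm Y$ with probabilities $\frac12(1\pm b_i(x)/0.9)$. This noise is centered, satisfies (A2) and produces the drift $b$.

Take $|x_0|^2=1/4$, and stop each process when its squared norm leaves $(1/8,3/8)$. Until then, $\langle x,b\rangle=0$ and $\operatorname{tr}A=2-|x|^2$. Hence the stopped versions of
$$|x_k|^2-2k\eta^2\qquad\text{and}\qquad|X_t|^2-\eta\int_0^t(2-|X_s|^2)\,ds$$
are martingales. The first has increments $O(\eta)$, and the second has quadratic variation $O(\eta t)$.

Let $n=\lfloor a/\eta^2\rfloor$ with $a\le1/32$. By the exponential martingale inequalities, each process is stopped by step $n$ with probability at most $2e^{-c/a}$. Since $|X_s|^2\ge1/8$ before stopping, the function $g=\min(|x|^2,1)$ gives
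$$\mathbb Eg(x_n)-\mathbb Eg(\pi_nX_{n\eta})\ge a/8-Ce^{-c/a}-C\eta.$$
This is at least $a/16$ for small $a$ and then small $\eta$. ∎

*Proof of Proposition 4.1(c).* Let $d=1$, $Z\sim\mathcal N(0,1)$ and $x_0=1$. Take a smooth even $f$ whose only critical points are $0$ and $\pm1$, all nondegenerate, and with $f'$ a positive constant for large $x$. Then $b>0$ on $(0,1)$, $b<0$ on $(1,\infty)$, and $\sup|b|<1$. Since $\operatorname{artanh}y<y/(1-y^2)$ on $(0,1)$, we can choose $a$ with
$$a_1:=2\int_0^1\operatorname{artanh}b\,dx\ <\ a\ <\ a_2:=2\int_0^1\frac b{1-b^2}\,dx.$$

The iterates form a birth–death chain on $\eta\mathbb Z$. For $1\le i\le1/\eta$, the mean passage time from $i\eta$ to $(i-1)\eta$ is
$$\sum_{j\ge i}\frac1{p_{-1}(j\eta)}\exp\Big(2\sum_{l=i}^{j-1}\operatorname{artanh}b(l\eta)\Big)\le C\eta^{-1}e^{a_1/\eta}.$$
The chain therefore hits 0 before step $n=\lfloor e^{a/\eta}\rfloor$ with probability tending to one. By symmetry, $\mathbb E\operatorname{sign}(x_n)\to0$.

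For the SDE, let $V(y):=-2\int_1^yb/A$, so that $V(0)=a_2$. Choose $\lambda\in(0,1)$ and $0<y_-<1<y_+$ with $\lambda V(y_\pm)>a$. On $[y_-,y_+]$, the function $\Phi:=e^{\lambda V/\eta}$ satisfies
$$\eta\mathcal L\Phi/\Phi=-2\lambda(1-\lambda)\,b^2/A+O(\eta).$$
This is negative unless $|y-1|\le C\sqrt\eta$, and there $\Phi\le C$. Hence $\mathcal L\Phi\le C$ on the interval. By optional stopping, the probability of leaving it by time $n\eta$ is at most
$$(1+Cn\eta)\,e^{-\lambda\min(V(y_-),V(y_+))/\eta}\longrightarrow0.$$
Thus $\mathbb E\operatorname{sign}(\pi_nX_{n\eta})\to1$, and $\liminf D_n\ge1$. ∎
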